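# ELICITED CONVEXITY VERSUS BLOCKWISE CONVEXIFICATION IN LINKAGE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a finite-dimensional linkage problem with block-separable structure, convexity or monotonicity can be elicitable although the blocks themselves lack it. Is this ever more than the effect of quadratic terms having been assigned to the wrong place? The answer is shown to depend only on the *width* of the linkage subspace, a kind of cut rank. If the width is at most 1, every elicitable problem becomes blockwise monotone after a transfer of quadratic terms. Every subspace of greater width carries a strongly elicitable $\mathcal C^1$ minimization problem that no invertible linear change of each block's primal-dual variables turns into a monotone problem, even locally. Each subspace has a sharp threshold for the ratio of the strong monotonicity modulus to the elicitation level, above which a transfer always exists. Its supremum over width at most $k$, with blocks of any number and size, is $1-(2+o(1))(\ln k)/k$. For splitting into two terms on $\mathbb R^k$ the threshold is $(1-k^{-1/2})/2$. For splitting in the plane it tends to $1/2-1/\pi$ as the number of terms grows.

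**Keywords:** *linkage problems, elicitable convexity, elicitable monotonicity, progressive decoupling, splitting, quadratic certificates, cut rank, 2-summing norms*

## 1 Introduction

Decomposition methods treat a problem one block at a time, and their classical theory asks every block to be convex or monotone. Rockafellar's progressive decoupling algorithm [12] asks only that convexity or monotonicity appear once violation of the linkage between the blocks is penalized. It is natural to wonder how much has been gained. Are the newly admitted problems just the classical ones written differently? This question seems not to have been raised, and here it will be answered for every linkage in finite dimensions.

Let $H=H_1\times\cdots\times H_q$ be a product of nonzero finite-dimensional Euclidean spaces, with norm $|\cdot|$. Let $S\neq\{0\}$ be a subspace, let $P$ and $P^\perp$ be the projections on $S$ and $S^\perp$, and put $d_S(x)=|P^\perp x|$. For a *separable* mapping $T(x)=T_1(x_1)\times\cdots\times T_q(x_q)$, with $T_j:H_j\rightrightarrows H_j$, the linkage problem is to

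$$\text{find } \bar x\in S,\ \bar y\in S^\perp \text{ with } \bar y\in T(\bar x). \tag{1.1}$$

We say that $T$ is *globally elicited with parameters* $e>0$ and $\sigma\ge0$ if

$$T+eP^\perp-\sigma I \ \text{ is maximal monotone.} \tag{1.2}$$

It is *locally* elicited at a solution $(\bar x,\bar y)$ if its graph coincides near that pair with the graph of a mapping, separable or not, that satisfies (1.2). Under these conditions progressive decoupling converges, globally or locally, provided that a solution exists [12, Theorem 1].

When $T=\partial\varphi$ for a proper lsc function $\varphi(x)=\sum_j\varphi_j(x_j)$, problem (1.1) is the first-order condition for minimizing $\varphi$ over $S$. Condition (1.2) then says that $\varphi+\frac e2d_S^2-\frac\sigma2|\cdot|^2$ is convex [14, 12.17].

There is a simple way for a problem to have nonmonotone blocks and yet be classical. We identify symmetric linear mappings with quadratic forms, writing $Q[\xi]=\langle\xi,Q\xi\rangle$.

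**Definition 1: transfers.** *A transfer for $T$ consists of quadratic forms $Q_j$ on $H_j$ such that*

$$T_j-Q_j \text{ is monotone for every } j,\qquad \sum\nolimits_jQ_j[x_j]\ge0 \text{ for all } x\in S. \tag{1.3}$$

*A local transfer at $(\bar x,\bar y)$ is a transfer for the mapping obtained by restricting each $\operatorname{gph}T_j$ to some neighborhood of $(\bar x_j,\bar y_j)$.*

Given a transfer, the inclusion $0\in T(x)+N_S(x)$ regroups as $0\in(T-Q)(x)+(Q+N_S)(x)$, where $N_S$ is the normal cone mapping. The first term is separable and monotone. The second is monotone and has a linear resolvent, so ordinary monotone splitting applies. The Douglas–Rachford results for strongly plus weakly convex or monotone terms in [1, 3, 8] assume a transfer in which each $Q_j$ is a multiple of $I$.

The smooth local examples of decomposition in [12] have transfers too. If $\varphi$ is $\mathcal C^2$ and $\nabla^2\varphi(\bar x)$ is positive definite on $S$, then $Q_j=\nabla^2\varphi_j(\bar x_j)-\varepsilon I$ is a local transfer for small $\varepsilon>0$. Nonetheless, elicitation can do more.

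**Example: elicitation without a transfer.** Let $H_1=H_2=\mathbb R^2$ and $S=\{x\mid x_1=x_2\}$. For $1/\sqrt2<c<1$ take

$$\varphi_1(u)=\tfrac12|u_1^2-u_2^2|+\tfrac c2|u|^2,\qquad \varphi_2(u)=|u_1u_2|+\tfrac c2|u|^2 .$$

Each $\varphi_j$ is the maximum of two quadratic functions. A Hessian from $\varphi_1$ plus a Hessian from $\varphi_2$ always has least eigenvalue $2c-\sqrt2>0$. Hence, for large $e$, the function $\varphi+\frac e2d_S^2$ is the maximum of four positive definite quadratics and is strongly convex.

In a local transfer at the origin, $Q_j$ would lie below both Hessians of $\varphi_j$. Those Hessians take the value $c-1$ on two orthogonal unit vectors, one each, so $\operatorname{tr}Q_j\le2(c-1)<0$. This is incompatible with $Q_1+Q_2\ge0$.

One might still hope to explain such an example by a more elaborate reformulation. The next notion allows for that.

**Definition 2: quadratic certificates.** *A quadratic certificate at a solution $(\bar x,\bar y)$ consists of nondegenerate quadratic forms $\Pi_j$ on $H_j\times H_j$ such that*

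$$\begin{array}{l}\Pi_j(x_j-\bar x_j,\,y_j-\bar y_j)\ge0\ \text{ for all }(x_j,y_j)\in\operatorname{gph}T_j\text{ near }(\bar x_j,\bar y_j),\\[2pt] \sum_j\Pi_j(x_j,y_j)\le0\ \text{ for all }(x,y)\in S\times S^\perp .\end{array} \tag{1.4}$$

A local transfer gives the certificate $\Pi_j(\xi,\eta)=\langle\xi,\eta\rangle-Q_j[\xi]$. More generally, suppose that invertible linear transformations of the spaces $H_j\times H_j$ make every $T_j$ locally monotone and carry $S\times S^\perp$ to the graph of the negative of a monotone mapping. Pulling back the pairing $\langle\xi,\eta\rangle$ then gives a certificate. This covers blockwise changes of metric, partial inversions, and shifts of $T_j$ or $T_j^{-1}$.

In two-term splitting, Definition 2 also covers the semimonotonicity inequalities $\langle\xi,\eta\rangle\ge\mu_j|\xi|^2+\rho_j|\eta|^2$ of Evens, Pas, Latafat and Patrinos [5], when $\mu_1+\mu_2\ge0$, $\rho_1+\rho_2\ge0$ and $4\mu_j\rho_j\ne1$. The extension of progressive decoupling in [4] has a different aim. It weakens (1.2) as a condition on $T$ as a whole, whereas our concern is with what (1.2) says about the blocks.

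**Theorem 1: threshold.** *For each $S$ there is a number $\gamma(S)\in[0,1]$, the gap of $S$, with the following properties.*

(a) *If $\sigma/e>\gamma(S)$, every separable $T$ that is globally (or locally) elicited with parameters $e,\sigma$ has a transfer (or a local transfer).*

(b) *If $0\le\sigma/e<\gamma(S)$, there are $\mathcal C^1$ functions $\varphi_j:H_j\to\mathbb R$ with $\nabla\varphi_j(0)=0$ such that $T=\nabla\varphi$ is globally elicited with parameters $e,\sigma$ but has no quadratic certificate at the solution $(0,0)$.*

In the worst case, then, general certificates do no better than transfers. Progressive decoupling solves the problems in (b) from any starting point, although no blockwise quadratic inequalities of the type (1.4) account for this.

To say when the gap vanishes, we need a measure of how tightly the blocks are tied together. For $J\subset\{1,\dots,q\}$ let $S_J$ be the image of $S$ under $x\mapsto(x_j)_{j\in J}$, and write $S_j$ for $S_{\{j\}}$. The number of independent linear equations that $S$ imposes across the cut between $J$ and its complement $J^c$ is

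$$\lambda(J)=\dim S_J+\dim S_{J^c}-\dim S. \tag{1.5}$$

**Definition 3: width.** *The width of $S$ is the least integer $k\ge0$ such that any two different blocks lie on opposite sides of some cut $J$ with $\lambda(J)\le k$.*

**Theorem 2: dichotomy.** *One has $\gamma(S)=0$ if and only if $S$ has width at most 1. In that case the conclusion of Theorem 1(a) holds for $\sigma=0$ as well.*

**Theorem 3: size of the gap.** *For $k\ge1$, let $\Gamma_k$ be the supremum of $\gamma(S)$ over all subspaces of width at most $k$, with any number of blocks of any dimensions. Then $\Gamma_k\le1-1/k$, and*

$$\Gamma_k=1-(2+o(1))\frac{\ln k}{k}\qquad\text{as }k\to\infty. \tag{1.6}$$

The closest precedents known to us are in control theory. Jokić and Nakić [9] derive blockwise quadratic supply functions from an additive quadratic Lyapunov function, for linear systems on acyclic networks. Whether block-diagonal scalings are exact is a basic issue for the structured singular value [11]. The matrix cube theorem of Ben-Tal and Nemirovski [2] bounds the conservatism of a semidefinite relaxation in terms of a rank alone, and we borrow from it the idea of testing a dual solution against a random vector. Here the blocks are arbitrary nonlinear mappings, and a single block may be coupled to the rest with rank far above the width.

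Theorem 1 is proved in Section 2. Along the way we find that elicitation always has an exact blockwise description, provided that non-Euclidean norms are allowed. Section 3 determines how well those norms can be replaced by Euclidean ones and proves Theorem 2. Section 4 computes gaps for splitting, completes the proof of Theorem 3, and treats scenario trees and other linkages.

## 2 Blockwise moduli and justification of the threshold

By a *modulus* on $H_j$ we mean a function $m_j:H_j\to(-\infty,\infty]$ with $m_j(0)=0$ and $m_j(t\xi)=t^2m_j(\xi)$ for all real $t\ne0$. A family of moduli is *admissible* if

$$\sum\nolimits_jm_j(\xi_j)+d_S^2(\xi)\ge0\quad\text{for all }\xi\in H. \tag{2.1}$$

Call a number $\gamma\ge0$ *sufficient* for $S$ if every admissible family has quadratic minorants $Q_j\le m_j$ with

$$\sum\nolimits_jQ_j[x_j]\ge-\gamma|x|^2\quad\text{for all }x\in S. \tag{2.2}$$

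We define $\gamma(S)$ to be the infimum of the sufficient numbers. Every number above $\gamma(S)$ is then sufficient. Since (2.1) implies $m_j\ge-|\cdot|^2$, we have $\gamma(S)\le1$.

The following *penalty principle* comes from compactness of the unit sphere. If $f$ and $g\ge0$ are continuous and homogeneous of degree 2, and $f$ is positive at the nonzero zeros of $g$, then $f+tg$ is positive away from the origin for all large $t$.

For a seminorm $p_j$ on $S_j$, define its polar $p_j^\circ:H_j\to[0,\infty]$ by

$$p_j^\circ(\xi)^2=\sup_{v\in S_j}\{2\langle v,\xi\rangle-p_j(v)^2\}. \tag{2.3}$$

When $p_j$ is a norm and $S_j=H_j$, this is the dual norm.

**Lemma 1: seminorms.** *For any admissible family $m_j$ there are seminorms $p_j$ on $S_j$ with $m_j\ge(p_j^\circ)^2-|\cdot|^2$ and*

$$\sum\nolimits_jp_j(x_j)^2\le|x|^2\quad\text{for all }x\in S. \tag{2.4}$$

*Moreover:*

(a) *For each $\varepsilon>0$ there are finite continuous moduli $\tilde m_j\le m_j$ such that the family $\tilde m_j+\varepsilon|\cdot|^2$ is admissible.*

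(b) *If $c\ge1$ and there are quadratic forms $R_j\ge p_j^2$ on $S_j$ with $\sum_jR_j[x_j]\le c|x|^2$ on $S$, then there are quadratic minorants $Q_j\le m_j$ satisfying (2.2) with $\gamma=1-1/c$.*

**Proof.** For $v\in S_j$ let
$$p_j(v)^2=\sup_{\xi\in H_j}\{2\langle v,\xi\rangle-|\xi|^2-m_j(\xi)\}.$$
The right side is nonnegative, even, convex and homogeneous of degree 2. For $x\in S$, condition (2.1) gives
$$\sum\nolimits_jp_j(x_j)^2\le\sup_{\xi\in H}\{2\langle x,\xi\rangle-|P\xi|^2\}=|x|^2 .$$
Hence $p_j$ is finite, and so is a seminorm. The lower bound on $m_j$ is immediate from the definition of $p_j$.

For (a), let
$$\tilde m_j(\xi)=\max_{v\in S_j}\{2\langle v,\xi\rangle-p_j(v)^2-\varepsilon|v|^2\}-|\xi|^2 .$$
This is a continuous modulus below $m_j$. Given $\xi\in H$, take $v=(P\xi)_j$ in each block and use (2.4) to get
$$\sum\nolimits_j\tilde m_j(\xi_j)\ge(1-\varepsilon)|P\xi|^2-|\xi|^2\ge-d_S^2(\xi)-\varepsilon|\xi|^2 .$$

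For (b), let $\xi'$ be the projection of $\xi\in H_j$ on $S_j$, and put
$$Q_j[\xi]=2c^{-1}|\xi'|^2-c^{-2}R_j[\xi']-|\xi|^2 .$$
Taking $v=\xi'/c$ in (2.3) shows that $Q_j\le m_j$. For $x\in S$ we have $x_j'=x_j$, so $\sum_jQ_j[x_j]\ge(c^{-1}-1)|x|^2$. □

An *increment* of $T_j$ is a difference $(\xi,\eta)$ of two pairs in its graph. Increments need not form a cone. The point of the next proof is that they can nonetheless be rescaled independently in the different blocks.

**Theorem 4: elicitation through norms.** *Let $T$ be separable and $e>0$. Suppose that for some $r>e$ every $T_j+rI$ has nonempty convex range. Then the following are equivalent.*

(a) *$T+eP^\perp$ is monotone.*

(b) *There is an admissible family with $\langle\xi,\eta\rangle\ge e\,m_j(\xi)$ for all increments of $T_j$ and all $j$.*

(c) *There are seminorms $p_j$ satisfying (2.4) with $\langle\xi,\eta\rangle+e|\xi|^2\ge e\,p_j^\circ(\xi)^2$ for all increments of $T_j$ and all $j$.*

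**Proof.** Lemma 1 shows that (b) implies (c). From (c) we get (a) by taking $v=(P\xi)_j$ in (2.3) and summing over $j$.

Assume (a). In terms of $h_j=\eta_j+r\xi_j$, it says that every choice of increments satisfies

$$\langle h,\xi\rangle\ge r|\xi|^2-e\,d_S^2(\xi). \tag{2.5}$$

For fixed $h$ this is a convex constraint on $\xi$, because $r>e$.

Fix an increment $(\xi_j,\eta_j)=(x_j'-x_j,\,y_j'-y_j)$ and a positive integer $n_j$ for each $j$. Divide the segment from $y_j+rx_j$ to $y_j'+rx_j'$ into $n_j$ equal parts. By convexity of the range, each division point has the form $y+rx$ with $(x,y)\in\operatorname{gph}T_j$. At the two ends we use the given pairs. Successive differences then yield $n_j$ increments whose $h$-components all equal $h_j/n_j$ and whose $\xi$-components average to $\xi_j/n_j$.

Averaging (2.5) over all ways of choosing one of these increments in each block shows that (2.5) holds for the vectors $(h_j/n_j,\xi_j/n_j)$. A common scalar factor does not affect (2.5), so it holds for $(t_jh_j,t_j\xi_j)$ with any positive rational $t_j$. By continuity, and since the negative of an increment is an increment, it holds for all real $t_j$.

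Let $K_j$ be the set of real multiples of increments of $T_j$, and put
$$m_j(\xi)=e^{-1}\inf\{\langle\xi,\eta\rangle\mid(\xi,\eta)\in K_j\},$$
with $\inf\emptyset=\infty$. We have shown that $\sum_j\langle\xi_j,\eta_j\rangle+e\,d_S^2(\xi)\ge0$ on $K_1\times\cdots\times K_q$. Thus $m_j\ge-|\cdot|^2$, and the $m_j$ are admissible moduli satisfying (b). □

Going back from moduli to functions uses the familiar device of letting a matrix vary slowly on a logarithmic scale.

**Lemma 2: prescribed Hessians.** *Let $\mathcal U$ be an open convex set of symmetric mappings on a Euclidean space, and let $A_0,A_1,\ldots\in\mathcal U$. There is a $\mathcal C^1$ function $f$ with $\nabla f(0)=0$ which is $\mathcal C^\infty$ away from the origin, has $\nabla^2f(x)\in\mathcal U$ for $x\ne0$, and satisfies $\nabla f(x)=A_nx$ on the $n$th of a sequence of open spherical shells shrinking to the origin. If $A_n$ is eventually constant, $f$ can be taken $\mathcal C^\infty$ everywhere.*

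**Proof.** Let $A(t)$ be a smooth path that equals $A_0$ for $t\le0$ and then alternately rests at $A_n$ for one unit of time and travels along the segment $[A_n,A_{n+1}]$. Put $f(0)=0$ and $f(x)=\frac12A(t)[x]$ with $t=-\ln|x|$. Differentiation gives
$$|\nabla f(x)-A(t)x|\le\tfrac12\|A'(t)\|\,|x|,\qquad \|\nabla^2f(x)-A(t)\|\le3\big(\|A'(t)\|+\|A''(t)\|\big).$$
Each segment is a compact subset of $\mathcal U$. By traveling slowly enough we can therefore keep $\nabla^2f(x)\in\mathcal U$ and $\|A'\|\le1$. Then $\|A(t)\|\le\|A_0\|+|t|$, so $f(x)/|x|\to0$ and $\nabla f(x)\to0$ as $x\to0$. The resting periods give the shells. If the sequence is eventually constant, $f$ is quadratic near the origin. □

**Proof of Theorem 1(a).** We prove the conclusion whenever $\sigma/e$ is sufficient for $S$. Put $T'=T-\sigma I$ and fix $r>e$.

In the global case $T'+eI=(T'+eP^\perp)+eP$ is maximal monotone. By Minty's theorem, $T'+rI$ is onto and has a single-valued Lipschitz continuous inverse. In particular each $T_j'+rI$ is onto, and Theorem 4 applies to $T'$.

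In the local case let $\bar y'=\bar y-\sigma\bar x$. There is a mapping $\tilde T$, with $\tilde T+eP^\perp$ maximal monotone, whose graph agrees with that of $T'$ in a product $\mathcal N$ of neighborhoods $\mathcal N_j$ of $(\bar x_j,\bar y_j')$. By continuity of $(\tilde T+rI)^{-1}$, there are balls $B_j$ around $\bar y'_j+r\bar x_j$ such that every $(x,y)\in\operatorname{gph}\tilde T$ with $y+rx\in B_1\times\cdots\times B_q$ lies in $\mathcal N$. Restrict $\operatorname{gph}T_j'$ to the pairs in $\mathcal N_j$ with $y_j+rx_j\in B_j$. After this restriction, $T'+eP^\perp$ is monotone and $T_j'+rI$ has range $B_j$. Again Theorem 4 applies.

In either case, take the moduli from Theorem 4(b), and minorants $Q_j'\le m_j$ satisfying (2.2) with $\gamma=\sigma/e$. Then $Q_j=eQ_j'+\sigma I$ satisfies (1.3). □

In the global case the mappings $T_j-Q_j$ are automatically maximal. Indeed, let $M$ be a monotone extension of $T_j-Q_j$, and take $r>e$ with $Q_j+rI$ positive definite. Then $M+Q_j+rI$ takes each value at no more than one point, while its restriction $T_j+rI$ is already onto.

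**Proof of Theorem 1(b).** Choose $s$ with $\sigma/e<s<\gamma(S)$, and an admissible family $m_j$ showing that $s$ is not sufficient. Apply Lemma 1(a) with $\varepsilon=s-\sigma/e$, and let $\hat m_j=e(\tilde m_j+s|\cdot|^2)$. These continuous moduli satisfy

$$\sum\nolimits_j\hat m_j(\xi_j)+e\,d_S^2(\xi)\ge\sigma|\xi|^2, \tag{2.6}$$

and

$$\text{no quadratic forms }Q_j\le\hat m_j\text{ have }\sum\nolimits_jQ_j[x_j]\ge0\text{ on }S. \tag{2.7}$$

The set $\mathcal U_j=\{A\mid A[\xi]>\hat m_j(\xi)\text{ for all }\xi\ne0\}$ is nonempty, open and convex. Let $\varphi_j$ come from Lemma 2 for a sequence all of whose tails are dense in $\mathcal U_j$. Integrating the Hessian along segments, split at the origin if necessary, shows that the increments of $\nabla\varphi_j$ satisfy $\langle\xi,\eta\rangle\ge\hat m_j(\xi)$. By (2.6), $\nabla\varphi+eP^\perp-\sigma I$ is monotone. It is maximal because it is continuous.

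Suppose that the forms $\Pi_j$ are a quadratic certificate at $(0,0)$. From the shells, homogeneity and density, we get $\Pi_j(\xi,A\xi)\ge0$ for all $\xi$ and all $A\in\mathcal U_j$. Now let $\xi\ne0$ and $\langle\xi,\eta\rangle>\hat m_j(\xi)$. Take a symmetric $A$ with $A\xi=\eta$ and add a large multiple of the projection on $\xi^\perp$. The result lies in $\mathcal U_j$ by the penalty principle. Thus

$$\Pi_j(\xi,\eta)\ge0\quad\text{whenever }\xi\ne0\text{ and }\langle\xi,\eta\rangle>\hat m_j(\xi). \tag{2.8}$$

We will use this to contradict (2.7).

Write $\Pi_j(\xi,\eta)=G_j[\xi]+\langle B_j\xi,\eta\rangle+C_j[\eta]$. Applying (2.8) to $(\eta,t\eta)$ as $t\to\infty$ gives $C_j\ge0$. Let $Y_j$ be the image of $S^\perp$ under $y\mapsto y_j$, and let $E_j$ be the projection of $H_j$ on $Y_j$. The second condition in (1.4), with $x=0$, forces $Y_j\subset\ker C_j$.

Suppose first that $Y_j\ne\{0\}$. When $E_j\xi\ne0$, the affine function $\eta\mapsto G_j[\xi]+\langle E_jB_j\xi,\eta\rangle$ is nonnegative on the half-space $\{\eta\in Y_j\mid\langle E_j\xi,\eta\rangle>\hat m_j(\xi)\}$. Hence there is $\alpha(\xi)\ge0$ with

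$$E_jB_j\xi=\alpha(\xi)E_j\xi,\qquad G_j[\xi]+\alpha(\xi)\hat m_j(\xi)\ge0. \tag{2.9}$$

Every nonzero vector of $Y_j$ is thus an eigenvector of $E_jB_j$, so that mapping acts on $Y_j$ as a scalar $\alpha_j\ge0$. If $\xi_0\perp Y_j$ and $0\ne\xi\in Y_j$, then $E_jB_j(\xi+t\xi_0)$ is a nonnegative multiple of $\xi$ for every real $t$, which requires $E_jB_j\xi_0=0$. Therefore $E_jB_j=\alpha_jE_j$.

If $\alpha_j$ were 0, the subspace $\{0\}\times Y_j$ would lie in the kernel of $\Pi_j$, contrary to nondegeneracy. So $\alpha_j>0$. By (2.9) and continuity, $Q_j=-G_j/\alpha_j$ is a minorant of $\hat m_j$.

If instead $Y_j=\{0\}$, the whole block $H_j$ lies in $S$, and $\hat m_j\ge0$ by (2.6). For such $j$ take $Q_j=0$ and $\alpha_j=1$.

Let $\Lambda x=(\alpha_1x_1,\ldots,\alpha_qx_q)$. The second condition in (1.4) now reads
$$\sum\nolimits_jG_j[x_j]+\langle\Lambda x,y\rangle\le0\quad\text{for all }x\in S,\ y\in S^\perp .$$
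Hence $\Lambda S\subset S$, and $\sum_jG_j[x_j]\le0$ on $S$. Being a polynomial in $\Lambda$, the mapping $\Lambda^{-1/2}$ also preserves $S$. Given $x\in S$, let $x'\in S$ be obtained from $\Lambda^{-1/2}x$ by setting to zero the components with $Y_j=\{0\}$. Then $\sum_jQ_j[x_j]=-\sum_jG_j[x_j']\ge0$. This contradicts (2.7). □

## 3 Width and its effect on the gap

By Lemma 1(b), upper bounds on the gap come from majorizing seminorms by quadratic forms. A finite family of vectors $b_a$ in a Euclidean space will be called a *frame* if $\sum_ab_ab_a^*=I$. A random vector $z$ is *isotropic* if $\mathbb Ezz^*=I$. For a seminorm $n$ on the space, put

$$\pi_2(n)^2=\min\{\operatorname{tr}R\mid R\ge n^2\}=\max\Big\{\sum\nolimits_an(b_a)^2\ \Big|\ (b_a)\text{ a frame}\Big\}. \tag{3.1}$$

This is Pietsch's 2-summing norm [16]. The inequality "$\ge$" between the two expressions is clear. For the reverse, let $v(\Sigma)$ be the maximum of $\sum_an(b_a)^2$ subject to $\sum_ab_ab_a^*=\Sigma$, which is attained by Carathéodory's theorem. The function $v$ is concave and positively homogeneous on the positive semidefinite cone. A supergradient $R$ at $I$ has $\operatorname{tr}R=v(I)$ and $R[b]\ge v(bb^*)\ge n(b)^2$.

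Three consequences of (3.1) will be used. First, restriction to a subspace cannot increase $\pi_2$. Second, there is a symmetric isotropic $z$ with $\mathbb E\,n(z)^2=\pi_2(n)^2$, namely a uniformly chosen one of the vectors $\pm\sqrt N\,b_a$ from an optimal frame with $N$ members. Third, since a frame projects to a frame, Minkowski's inequality gives

$$\pi_2(n|_{U\oplus W})\le\pi_2(n|_U)+\pi_2(n|_W)\quad\text{when }U\perp W. \tag{3.2}$$

Let $g$ be a standard Gaussian vector in $\mathbb R^k$, and let $\theta_k$ be the largest constant such that

$$\mathbb E\,n(g)^2\ge\theta_k\,\pi_2(n)^2\quad\text{for all seminorms }n\text{ on }\mathbb R^k. \tag{3.3}$$

The same inequality then holds in lower dimensions, as one sees by composing with a projection. The choice $n=\|\cdot\|_\infty$ shows that

$$\theta_k\le\beta_k,\qquad\text{where }\ \beta_k=k^{-1}\mathbb E\|g\|_\infty^2=(2+o(1))\frac{\ln k}k. \tag{3.4}$$

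A lower bound of the order $(\ln k)/k$ is what Dvoretzky–Rogers arguments in Banach space theory lead one to expect. We need the leading constant, and also the exact value in the plane.

**Lemma 3: Gaussian comparison.** *One has $\theta_k\ge1/k$, and $\theta_k=(2+o(1))(\ln k)/k$ as $k\to\infty$. Moreover $\theta_2=\beta_2=\frac12+\frac1\pi$.*

**Proof.** Let $M=\mathbb E\,n(g)^2$. For a unit vector $v$, Jensen's inequality gives

$$\mathbb E\big[n(g)^2\,\big|\,\langle v,g\rangle=s\big]\ge s^2n(v)^2. \tag{3.5}$$

In particular $n^2\le M|\cdot|^2$, so $\theta_k\ge1/k$. It also follows that $n$ is Lipschitz continuous with constant $\sqrt M$. The Gaussian Poincaré inequality then gives $\operatorname{Var}n(g)^2\le4M^2$.

Let $k\ge2$, and write an optimal frame as $b_a=\sqrt{\alpha_a}\,v_a$ with $|v_a|=1$. Then
$$\sum\nolimits_a\alpha_a=k,\qquad \sum\nolimits_{a,a'}\alpha_a\alpha_{a'}\langle v_a,v_{a'}\rangle^2=k .$$
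Put $\delta=(\ln k)/k$ and choose $t>0$ with $\mathbb P(|g_1|>t)=\delta$, so that $t^2=(2+o(1))\ln k$. Let $\psi(s)$ be $1/\delta$ for $|s|>t$ and 0 otherwise, and let
$$L=k^{-1}\sum\nolimits_a\alpha_a\psi(\langle v_a,g\rangle).$$
Then $\mathbb EL=1$. Because $\psi$ is even, its Hermite expansion has no linear term, and therefore
$$\operatorname{Cov}\big(\psi(\langle v,g\rangle),\psi(\langle v',g\rangle)\big)\le\langle v,v'\rangle^2\operatorname{Var}\psi(g_1)\le\langle v,v'\rangle^2/\delta$$
for unit vectors $v,v'$. Hence $\operatorname{Var}L\le1/(k\delta)=1/\ln k$. By (3.5) and the Cauchy–Schwarz inequality,
$$\frac{t^2}k\,\pi_2(n)^2\le\mathbb E\big[n(g)^2L\big]\le M\Big(1+\frac2{\sqrt{\ln k}}\Big).$$
Together with (3.4), this proves the asymptotic formula.

Now let $k=2$. Polar coordinates give $\beta_2=\frac12+\frac1\pi$. Take an optimal $R$ and an optimal frame of nonzero vectors in (3.1). The convex function $n^2$ lies below $R$ and agrees with it on each line $\mathbb Rb_a$. At a point $w$ of such a line its subgradient must be $2Rw$, so $n(g)^2\ge R[g]-R[g-w]$. Let $w$ be the point nearest to $g$ in the union of the lines, and let $C=\mathbb E(g-w)(g-w)^*$. Since $R\ge0$, we obtain $M\ge(1-\|C\|)\operatorname{tr}R$. It remains to show that $\|C\|\le\frac12-\frac1\pi$.

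The angles $\tau_i$ between consecutive lines add up to $\pi$, and none exceeds $\pi/2$. Otherwise all the lines would lie in a double sector of opening less than $\pi/2$. A form of trace zero would then be positive on every $b_a$, which is impossible for a frame.

The double sector between consecutive lines, with angle $\tau$ and unit normals $\nu,\nu'$, contributes to $C$ the amount
$$\frac2\pi\Big(\int_0^{\tau/2}\sin^2\phi\,d\phi\Big)(\nu\nu^*+\nu'\nu'^*)=\frac{\tau-\sin\tau}{2\pi}(\nu\nu^*+\nu'\nu'^*).$$
Its norm is $\tau\,\omega(\tau)/2\pi$, where $\omega(\tau)=(1-\tau^{-1}\sin\tau)(1+\cos\tau)$. We have
$$\frac{\omega'(\tau)}{\omega(\tau)}=\frac{\sin\tau-\tau\cos\tau}{\tau(\tau-\sin\tau)}-\tan\frac\tau2 .$$
The function $\sin\tau-\tau\cos\tau-\frac\pi2(\tau-\sin\tau)$ vanishes at 0. Its derivative is $(\tau-\frac\pi2\tan\frac\tau2)\sin\tau$, which is nonnegative on $[0,\pi/2]$ by convexity of the tangent. On $(0,\pi/2]$ the displayed fraction is therefore at least 1, and $\omega$ is nondecreasing. Consequently
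$$\|C\|\le\frac{\omega(\pi/2)}{2\pi}\sum\nolimits_i\tau_i=\frac12-\frac1\pi.\qquad\square$$

Width enters through the space $F$ of linear functionals on $S$. Let $F_j\subset F$ consist of those that depend only on $x_j$, and let $F_J=\sum_{j\in J}F_j$. Then $\dim F_J=\dim S_J$ and $F_J+F_{J^c}=F$, so

$$\lambda(J)=\dim(F_J\cap F_{J^c}). \tag{3.6}$$

Since $J\mapsto\dim F_J$ is submodular, $\lambda$ is symmetric and submodular. Every such function has a *Gomory–Hu tree* [6]. This is a tree on $\{1,\ldots,q\}$ in which removing any edge $ij$ leaves a cut that minimizes $\lambda$ among the cuts separating $i$ from $j$. The next lemma combines that tree with the gluing idea used in positive definite completion [7].

**Lemma 4: tree coordinates.** *Let $S$ have width at most $k$, and let $X$ be an inner product on $F$. There is an inner product $X'$ on $F$ that agrees with $X$ on every $F_j$ and has the following property. After renumbering the blocks, there are subspaces $U_j$ and an $X'$-orthogonal decomposition $F=W_1\oplus\cdots\oplus W_q$ with*

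$$U_j\subset W_1\oplus\cdots\oplus W_{j-1},\qquad\dim U_j\le k,\qquad F_j\subset U_j\oplus W_j. \tag{3.7}$$

**Proof.** Root a Gomory–Hu tree and number parents before children. Let $D_j$ consist of $j$ and its descendants, and put $U_j=F_{D_j}\cap F_{D_j^c}$. Then $U_1=\{0\}$ and $\dim U_j=\lambda(D_j)\le k$. Let $B_j$ be the sum of $F_j$, $U_j$ and the spaces $U_l$ for the children $l$ of $j$. Let $W_j$ be the $X$-orthogonal complement of $U_j$ in $B_j$.

Clearly $B_j\subset F_{D_j}$. We claim that $B_l\subset F_{D_j^c}$ for $l<j$. Since $l\notin D_j$, the summand $F_l$ lies in $F_{D_j^c}$. If $i$ is $l$ or a child of $l$, then $D_i$ either is disjoint from $D_j$ or contains it, and in both cases $U_i\subset F_{D_j^c}$. This proves the claim. It follows that
$$W_j\cap(W_1+\cdots+W_{j-1})\subset W_j\cap U_j=\{0\}.$$

If $l$ is the parent of $j$, then $U_j\subset B_l$. Induction therefore gives $U_j\subset W_1+\cdots+W_{j-1}$ and $B_j\subset W_1+\cdots+W_j$. Hence $F$ is the direct sum of the $W_j$.

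Let $X'$ agree with $X$ on each $W_j$ and make these spaces mutually orthogonal. The two inner products agree on $B_1=W_1$. If they agree on the space $B_l$ of the parent of $j$, they agree on $U_j$. Both make $U_j$ orthogonal to $W_j$, so they agree on $B_j$, which contains $F_j$. □

**Theorem 5: Euclidean majorants.** *Let $k\ge1$, and let $p_j$ be seminorms on $S_j$ satisfying (2.4). There are quadratic forms $R_j\ge p_j^2$ on $S_j$ with $\sum_jR_j[x_j]\le c|x|^2$ on $S$ in each of the following cases:*

(a) *$S$ has width at most $k$, and $c=k$;*

(b) *$S$ has width at most $k$, and $c=(1+\theta_k^{-1/2})^2$;*

(c) *$\dim S_j\le k$ for every $j$, and $c=1/\theta_k$.*

*In each case, therefore, $1-1/c$ is sufficient for $S$.*

**Proof.** The last assertion follows from the first by Lemma 1. Consider the set of quadratic forms on $S$ of the type $\sum_jR_j[x_j]+D[x]$, with $R_j\ge p_j^2$ and $D\ge0$. It is convex, and it is closed because all the summands are nonnegative.

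Suppose that it does not contain $cI$. Then it can be strictly separated from $cI$ by taking traces against a symmetric mapping on $S$. That mapping must be positive semidefinite, and adding a small multiple of $I$ makes it positive definite without spoiling the separation. Normalize it to have trace 1, and view it as the second-moment matrix of a random vector $x$ in $S$. Then

$$\mathbb E|x|^2=1,\qquad\sum\nolimits_j\mathbb ER_j[x_j]>c\ \text{ for all choices of }R_j\ge p_j^2. \tag{3.8}$$

Apply Lemma 4 to $X(f,f')=\mathbb Ef(x)f'(x)$, and regard $F$ as a Euclidean space under $X'$. Define an isomorphism $G:F\to S$ by $f(Gz)=X'(f,z)$ for all $f\in F$. The mapping $z\mapsto(Gz)_j$ has kernel $F_j^\perp$ and takes $F_j$ isomorphically onto $S_j$. If $z$ is isotropic in $F$, then $(Gz)_j$ has the same second moments as $x_j$, because $X'=X$ on $F_j$.

Put $n_j(z)=p_j((Gz)_j)$, which depends only on the projection of $z$ on $F_j$. By (3.1), (3.8) and (2.4),

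$$\sum\nolimits_j\pi_2(n_j|_{F_j})^2>c,\qquad\text{while}\qquad\sum\nolimits_j\mathbb E\,n_j(z)^2\le1\ \text{ for every isotropic }z. \tag{3.9}$$

We reach a contradiction in each case by choosing $z$ suitably.

*Case* (c). Take $z$ standard Gaussian in $F$ and apply (3.3) to its projection on each $F_j$. This gives $\sum_j\pi_2(n_j|_{F_j})^2\le1/\theta_k$.

*Case* (b). For standard Gaussian $z$, Jensen's inequality and (3.3) give $\mathbb E\,n_j(z)^2\ge\theta_k\pi_2(n_j|_{U_j})^2$. Hence $\sum_j\pi_2(n_j|_{U_j})^2\le1/\theta_k$.

Next take $z=\sum_jz_j$, where the $z_j$ are independent, symmetric and isotropic in $W_j$, with $\mathbb E\,n_j(z_j)^2=\pi_2(n_j|_{W_j})^2$. Jensen's inequality gives $\mathbb E\,n_j(z)^2\ge\mathbb E\,n_j(z_j)^2$, so $\sum_j\pi_2(n_j|_{W_j})^2\le1$. By (3.2), (3.7) and Minkowski's inequality, $\sum_j\pi_2(n_j|_{F_j})^2\le(1+\theta_k^{-1/2})^2$.

*Case* (a). Fix $\varepsilon>0$. We construct $z_j\in W_j$ successively, so that $z_1+\cdots+z_j$ is isotropic in $W_1\oplus\cdots\oplus W_j$. At step $j$ let $u$ be the projection of $z_1+\cdots+z_{j-1}$ on $U_j$. It is isotropic in $U_j$. Whatever is done later, the final sum $z$ will have $n_j(z)=n_j(u+z_j)$. We will arrange that

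$$k\,\mathbb E\,n_j(u+z_j)^2\ge\pi_2(n_j|_{U_j\oplus W_j})^2-\varepsilon. \tag{3.10}$$

If $U_j=\{0\}$, take $z_j$ independent of the past, as in case (b). Otherwise let $d=\dim U_j$. Choose a frame $b_a=u_a+w_a$ of $U_j\oplus W_j$ that is within $\varepsilon$ of optimal in (3.1) and has every $u_a\ne0$. Such a frame comes from an optimal one by discarding zero vectors and applying a small rotation. The frame condition says that
$$\sum\nolimits_au_au_a^*=I_{U_j},\qquad\sum\nolimits_aw_aw_a^*=I_{W_j},\qquad\sum\nolimits_aw_au_a^*=0 .$$
Independently of the past, draw an index $a$ with probability $|u_a|^2/d$, and draw an independent standard Gaussian vector $g'$ in $W_j$. Set
$$z_j=\frac{\langle u,u_a\rangle}{|u_a|^2}\,w_a+\sqrt{1-1/d}\;g' .$$
The conditional mean of $z_j$ given the past is $d^{-1}\sum_aw_au_a^*u=0$. Its second-moment matrix is $d^{-1}\sum_aw_aw_a^*+(1-1/d)I_{W_j}=I_{W_j}$. Thus isotropy is maintained. Furthermore,
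$$\mathbb E\big[\langle u,u_a\rangle(u+z_j)\,\big|\,a\big]=u_a+w_a=b_a .$$
By the inequalities of Jensen and Cauchy–Schwarz,
$$n_j(b_a)^2\le|u_a|^2\,\mathbb E\big[n_j(u+z_j)^2\,\big|\,a\big].$$
Summing over $a$ gives $\sum_an_j(b_a)^2\le d\,\mathbb E\,n_j(u+z_j)^2$, and hence (3.10).

Adding (3.10) over $j$, we get $\sum_j\pi_2(n_j|_{F_j})^2\le k+q\varepsilon$. For small $\varepsilon$ this contradicts (3.9). □

For the other direction of the dichotomy we need Tutte's linking theorem [17], [10, Section 8.5], which for vectors reads as follows. Let $\mathcal E$ be a finite indexed family of vectors with disjoint subfamilies $\mathcal A$ and $\mathcal B$. Suppose that whenever $\mathcal E$ is divided into two parts, one containing $\mathcal A$ and the other $\mathcal B$, the spans of the parts meet in dimension at least $\kappa$. Then some subfamily of $\mathcal E\setminus(\mathcal A\cup\mathcal B)$ has a span $C$ such that the images of $\operatorname{span}\mathcal A$ and $\operatorname{span}\mathcal B$ modulo $C$ meet in dimension at least $\kappa$.

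**Proof of Theorem 2.** If the width is at most 1, Theorem 5(a) shows that 0 is sufficient for $S$. The proof of Theorem 1(a) then applies to every $\sigma\ge0$.

Suppose that the width is at least 2, say with $\lambda(J)\ge2$ for all cuts separating blocks 1 and 2. Let $\mathcal A$ and $\mathcal B$ be bases of $F_1$ and $F_2$. For each $l\ge3$ adjoin $2\dim F_l$ vectors of $F_l$, any $\dim F_l$ of which form a basis. In any division of the resulting family, each $F_l$ lies in the span of one of the two parts. If the division separates $\mathcal A$ from $\mathcal B$, the two spans therefore contain $F_J$ and $F_{J^c}$ for some cut $J$ separating 1 from 2. By (3.6), Tutte's theorem applies with $\kappa=2$.

Let $S'\subset S$ be the common kernel of the functionals that the theorem selects, so that $F/C$ is the dual of $S'$. Each selected functional depends on a single block $l\ge3$. Summing their squares, we get quadratic forms $D_l\ge0$ on $H_l$ with
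$$S'=\Big\{x\in S\ \Big|\ \sum\nolimits_{l\ge3}D_l[x_l]=0\Big\}.$$
By the conclusion of Tutte's theorem, two independent functionals on $S'$ can be computed from $x_1$ alone and also from $x_2$ alone. Hence there are linear mappings $L_j:H_j\to\mathbb R^2$ for $j=1,2$, and $V:\mathbb R^2\to S'$, such that
$$L_1x_1=L_2x_2\ \text{ on }S',\qquad L_1(Vu)_1=L_2(Vu)_2=u .$$

We now insert the planar example of Section 1. Let
$$h_1(u)=|u|^2/\sqrt2-|u_1^2-u_2^2|,\qquad h_2(u)=|u|^2/\sqrt2-2|u_1u_2| .$$
Then $h_1+h_2\ge0$. Each $h_j$ equals $1/\sqrt2-1$ on some orthonormal basis, so each of its quadratic minorants has trace at most $\sqrt2-2$.

Put $v=\operatorname{tr}V^*V$ and $\varepsilon=1/(2v)$. The function $h_1(L_1\xi_1)+h_2(L_2\xi_2)+\varepsilon|\xi|^2$ is positive on $S'\setminus\{0\}$, and $S'$ is the zero set of $\sum_{l\ge3}D_l[\xi_l]+d_S^2(\xi)$. By the penalty principle, for some $t>0$ the following moduli are admissible:
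$$m_j=t^{-1}\big(h_j\circ L_j+\varepsilon|\cdot|^2\big)\quad(j=1,2),\qquad m_l=D_l+t^{-1}\varepsilon|\cdot|^2\quad(l\ge3).$$

Let $\gamma$ be sufficient, with corresponding minorants $Q_j$. Define forms on $\mathbb R^2$ by
$$\hat Q_j[u]=t\,Q_j[(Vu)_j]-\varepsilon|(Vu)_j|^2 .$$
Then $\hat Q_1\le h_1$, $\hat Q_2\le h_2$, and $\hat Q_l\le0$ for $l\ge3$. On the other hand, $\sum_j\hat Q_j[u]\ge-(t\gamma+\varepsilon)|Vu|^2$ by (2.2). Taking traces gives $(t\gamma+\varepsilon)v\ge4-2\sqrt2>1$. Hence $\gamma(S)\ge1/(2tv)>0$. □

**Corollary.** *Call two blocks equivalent if no cut with $\lambda(J)\le1$ separates them. Merging each equivalence class into a single block gives the unique finest grouping of the blocks for which the gap is zero.*

**Proof.** Every cut with $\lambda(J)\le1$ is a union of classes, and any two classes are separated by such a cut. So the merged linkage has width at most 1. Conversely, in any grouping of width at most 1, blocks in different groups are inequivalent. □

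## 4 Consequences for splitting and stochastic decomposition

Solving $0\in T_1(u)+\cdots+T_q(u)$ in $\mathbb R^k$, with $q\ge2$, corresponds to the subspace

$$S_{q,k}=\{x\in(\mathbb R^k)^q\mid x_1=\cdots=x_q\}. \tag{4.1}$$

Every proper cut has $\lambda(J)=k$, so the width is $k$.

**Theorem 6: gaps in splitting.**

(a) *For every $k\ge1$, $\ \gamma(S_{2,k})=\frac12(1-k^{-1/2})$.*

(b) *For every $k\ge1$, $\ 1-\beta_k\le\liminf_{q\to\infty}\gamma(S_{q,k})\le\sup_q\gamma(S_{q,k})\le1-\theta_k$.*

(c) *One has $\lim_{q\to\infty}\gamma(S_{q,2})=\frac12-\frac1\pi$. This is also the supremum of $\gamma(S)$ over all linkages whose blocks have dimension at most 2.*

**Proof.** (a) Here $d_S^2(\xi)=\frac12|\xi_1-\xi_2|^2$. Write $\gamma_0=\frac12(1-k^{-1/2})$. The moduli
$$m_1=\tfrac12\big(k^{-1/2}\|\cdot\|_1^2-|\cdot|^2\big),\qquad m_2=\tfrac12\big(k^{1/2}\|\cdot\|_\infty^2-|\cdot|^2\big)$$
are admissible, since $\langle\xi_1,\xi_2\rangle\le\|\xi_1\|_1\|\xi_2\|_\infty$. The first equals $-\gamma_0$ on the coordinate vectors, and the second equals $-\gamma_0$ on the vectors $k^{-1/2}(\pm1,\ldots,\pm1)$. Averaging over these vectors shows that any quadratic minorants have $\operatorname{tr}Q_j\le-k\gamma_0$. But (2.2) requires $Q_1+Q_2\ge-2\gamma I$. Thus $\gamma(S_{2,k})\ge\gamma_0$.

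For the reverse inequality, take any admissible family and $\varepsilon>0$. With $\tilde m_j$ from Lemma 1(a), put $\mu_j=\tilde m_j+(\frac12+2\varepsilon)|\cdot|^2$. Then
$$\mu_j\ge\varepsilon|\cdot|^2,\qquad\mu_1(\xi_1)+\mu_2(\xi_2)\ge\langle\xi_1,\xi_2\rangle .$$
The convex hull of $\mu_1$ has the form $\frac12n^2$ for a norm $n$, and $\mu_2\ge\mu_1^*=\frac12(n^\circ)^2$. By John's theorem [16] there is a positive definite $M$ with $k^{-1/2}M\le n^2\le k^{1/2}M$. Then also $(n^\circ)^2\ge k^{-1/2}M^{-1}$. We therefore have the minorants
$$Q_1=\tfrac12k^{-1/2}M-(\tfrac12+2\varepsilon)I,\qquad Q_2=\tfrac12k^{-1/2}M^{-1}-(\tfrac12+2\varepsilon)I .$$
Since $M+M^{-1}\ge2I$, they satisfy (2.2) with $\gamma=\gamma_0+2\varepsilon$.

(b) The upper bound is Theorem 5(c). For the lower bound, fix $b>\beta_k$, and let $O_1,O_2,\ldots$ be independent, uniformly distributed orthogonal matrices. On the unit sphere, the functions $u\mapsto\|O_ju\|_\infty^2$ have mean $\beta_k$ and a common Lipschitz constant. By the law of large numbers, their averages almost surely converge uniformly to $\beta_k$. So for all large $q$ there are choices with
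$$\sum\nolimits_{j=1}^q\|O_ju\|_\infty^2\le qb|u|^2\quad\text{for all }u\in\mathbb R^k .$$

Put $m_j(\xi)=b\|O_j\xi\|_1^2-|\xi|^2$. If $\xi\in H$ and $P\xi=(u,\ldots,u)$, then
$$q|u|^2=\sum\nolimits_j\langle O_j\xi_j,O_ju\rangle\le\Big(\sum\nolimits_j\|O_j\xi_j\|_1^2\Big)^{1/2}\big(qb|u|^2\big)^{1/2}.$$
Hence $|P\xi|^2\le b\sum_j\|O_j\xi_j\|_1^2$, which is admissibility. Evaluating on the rows of $O_j$ shows that every quadratic minorant of $m_j$ has trace at most $k(b-1)$. Since (2.2) requires $\sum_jQ_j\ge-q\gamma I$, we get $\gamma(S_{q,k})\ge1-b$.

(c) Combine (b), Theorem 5(c) and the equality $\theta_2=\beta_2$ in Lemma 3. □

**Proof of Theorem 3.** Theorem 5(a) gives $\Gamma_k\le1-1/k$. Theorems 5(b) and 6(b) give
$$\frac{\theta_k}{(1+\sqrt{\theta_k})^2}\le1-\Gamma_k\le\beta_k .$$
Both ends are $(2+o(1))(\ln k)/k$, by Lemma 3 and (3.4). □

**Remark on exact constants.** We have not determined $\Gamma_k$ exactly for any $k\ge2$. Nor do we know whether $\theta_k=\beta_k$ for $k\ge3$, which would extend Theorem 6(c) to all dimensions. The extremal property of the cube in John's position, due to Schechtman and Schmuckenschläger [15], points that way. It does not settle the matter, because the optimal $R$ in (3.1) need not be a multiple of $I$.

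The non-Euclidean norms of Theorem 4 occur in familiar problems, and the advantage they give can be large.

**Example: entropy with a nonconvex interaction.** Let $k\ge4$ be even and $S=S_{2,k}$. Let $\varphi_1(u)=\sum_iu_i\ln u_i$ on the unit simplex, and $\infty$ elsewhere. Let $\varphi_2$ be any $\mathcal C^2$ function on $\mathbb R^k$ whose second partial derivatives are bounded in absolute value by $b\in(0,1)$.

By Pinsker's inequality, increments of $\partial\varphi_1$ satisfy $\langle\xi,\eta\rangle\ge\|\xi\|_1^2$. Those of $\nabla\varphi_2$ satisfy $\langle\xi,\eta\rangle\ge-b\|\xi\|_1^2$. Since
$$b\|\xi_2\|_1^2\le\|\xi_1\|_1^2+\frac b{1-b}\|\xi_1-\xi_2\|_1^2\le\|\xi_1\|_1^2+\frac{2kb}{1-b}\,d_S^2(\xi),$$
convexity is elicited globally with $e=2kb/(1-b)$ and $\sigma=0$.

A global transfer, in contrast, can fail to exist as soon as $b>2/k$. Take $b'\in(2/k,b)$. Lemma 2, applied to the matrices with entries in $(-b,b)$, gives a $\mathcal C^\infty$ choice of $\varphi_2$ whose Hessians include $-b'ss^*$ for every sign vector $s$. A transfer would have $Q_1\ge-Q_2\ge b'\|\cdot\|_1^2$. The Hessian of the entropy, near the midpoints of the edges of the simplex, requires $Q_1$ to be at most 4 on each difference of two coordinate vectors.

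Averaging $Q_1$ over permutations of the coordinates preserves both bounds and gives a form equal to $c|\xi|^2$ on the vectors with zero sum. The second bound gives $c\le2$. The first, at a sign vector with zero sum, gives $c\ge b'k>2$. So elicitation handles this whole class for all $b<1$, while global transfers cannot do so beyond $b=2/k$.

**Linkages from scenario trees.** In progressive hedging [13] on a finite tree, the blocks are the scenarios and $S$ is the nonanticipativity subspace. Here $\lambda(J)$ counts the scalar decisions shared by some scenario in $J$ and some scenario outside it. Any cut separating two scenarios counts all the decisions they share. The cut formed by the branch on which the first leaves the second counts no others.

The width is therefore the largest number of scalar decisions shared by two different scenarios. By Theorems 1 and 2, elicitation goes beyond quadratic certificates exactly when some two scenarios share at least two scalar decisions. In a two-stage problem with at least two scenarios, the width is the first-stage dimension. The bounds of Theorem 3 then hold regardless of the number of scenarios or the size of the recourse.

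**Other linkages.** For linear coupling, $S=\{(x_1,x_2)\mid x_2=Ax_1\}$, the width is the rank of $A$. The gap is thus positive exactly when that rank is at least 2.

In general $\lambda(\{j\})\le\dim H_j$ and $\lambda(J)\le\dim S^\perp$. The gap therefore vanishes when all blocks are one-dimensional, as with the arcs in a single-commodity network flow. It also vanishes when blocks of any size are coupled by a single linear equation. In these cases every elicited problem has a transfer, however nonsmooth its blocks may be.
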